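# Monte Carlo Noise as a Regularizer in Nonparametric Instrumental Variable Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent generative estimator for instrumental variable quantile regression (IVQR) squares a Monte Carlo average of kernel-smoothed indicators and minimizes it over neural networks, with no penalty. Its theory treats simulation noise as an error and bounds only the moment risk. We ask which function this criterion selects. With $m$ draws and bandwidth $h$, it equals a moment risk at a shifted quantile level minus a modal-regression objective with weight of order $h/m$. We characterize all limits of its near-minimizers over measurable functions.

In the Gaussian triangular model, whose linearization is severely ill-posed, two draws recover any measurable structural function with error polynomial in the first-stage error. Exact integration does not even ensure consistency there. For sufficiently rich instruments and additive errors, recovery holds at every quantile level if and only if the error density is strictly log-concave. Under a polynomial-tail envelope it fails at all sufficiently extreme levels, although the moment risk vanishes. We also show that our restrictions on $h$ and $m$ relative to the first-stage error are sharp in order.

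## 1 Introduction

When a covariate $x\in\mathbb R^d$ is endogenous, an instrument $z$ can still reveal its effect on the quantiles of an outcome $y$ (Chernozhukov and Hansen, 2005). The nonparametric IVQR model is
$$
y=f_0(x)+\epsilon,\qquad \mathbb P(\epsilon\le0\mid z)=\tau\in(0,1). \tag{1}
$$
With $\mathcal Tf(z):=\mathbb P(y\le f(x)\mid z)$, the function $f_0$ minimizes the moment risk $\mathcal L(f):=\mathbb E|\mathcal Tf(z)-\tau|^2$.

A small moment risk does not by itself place $f$ near $f_0$ (Gagliardini and Scaillet, 2012). Guarantees for $f_0$ therefore use Tikhonov penalties (Horowitz and Lee, 2007), penalized sieves (Chen and Pouzo, 2012), or regularized Newton iterations (Dunker, 2018). In severely ill-posed designs, the resulting rates under finite smoothness are logarithmic. A recent generative method for mean IV regression also relies on an explicit derivative penalty (arXiv:2612.22091).

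Feng et al. (2026) use no penalty. They learn the law of $(x,y)$ given $z$ with a diffusion model, average a smoothed indicator over $m$ simulated draws, and minimize its squared deviation from $\tau$ over ReLU networks. Their theorem bounds $\mathcal L(\hat f)$, and it makes $h$ and $m^{-1/2}$ as small as the desired error. Their simulations report the distance to $f_0$.

In this work, we ask what the criterion estimates when the function class is too rich to regularize it. The answer comes from the interaction of its two approximations. Smoothing alone creates no penalty, and simulation alone only shifts the quantile level. Together they reward curves that pass through regions of high density, and this reward chooses among the approximate solutions of (1).

Several ingredients are classical:

- Simulated least squares has a variance term, which Laffont et al. (1995) subtract and Hartford et al. (2017) avoid by using independent draws. Noise can act as a penalty (Bishop, 1995).
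- The level shift parallels the finite-ensemble bias of the Brier score (Ferro, 2014).
- The reward is the modal-regression objective of Lee (1989) and Kemp and Santos Silva (2012).
- Our proofs use relaxation in the sense of Young (1969) and a source-condition argument as in Burger and Osher (2004).

To our knowledge, the resulting selection problem for IVQR has not been studied.

### 1.1 Contributions

- We determine the limits of the near-minimizers of the criterion (Theorem 3.1). We turn this into explicit consistency conditions for rich instruments (Theorem 3.2) and for triangular designs (Theorem 3.3). In every structural quantile model with the polynomial envelope of Feng et al., consistency fails at extreme levels.
- We prove a non-asymptotic bound on the structural error (Theorem 3.4). It allows $m=2$ and needs neither an added penalty nor smoothness of $f_0$. Too many draws, or too little smoothing, destroy this guarantee (Theorem 3.5).

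### 1.2 Notations

We write $w=(x,y)$, with conditional density $p(w\mid z)$ and marginal density $p(w)$. An unmarked norm is that of $L^2(P_z)$. Let $\phi_f(w):=\mathbf I(y\le f(x))$ and $\phi_0:=\phi_{f_0}$. Our structural loss is
$$
\Delta(f):=\mathbb E|\phi_f(w)-\phi_0(w)|,
$$
the probability that $y$ falls between the two curves. When $p>0$, we have $\Delta(f_n)\to0$ if and only if $f_n(x)\to f_0(x)$ in probability. Weak\* convergence refers to $L^\infty(\mathbb R^{d+1})$. Constants in $C$ and $\lesssim$ do not depend on $f$, $h$, $m$, $n$ or the first stage.

### 1.3 Paper Organization

Section 2 decomposes the criterion. Section 3 states and proves the results, Section 4 works out examples, and Section 5 concludes.

## 2 Method

We study the procedure of Feng et al., allowing any first stage and an adjustable target $\tau^\circ\in(0,1)$.

**Stage I: Learning the conditional law.** Let $\hat p(w\mid z)$ be any conditional probability density. We condition on it unless stated otherwise. Its error is
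$$
\varepsilon:=\big\|\mathrm{TV}\big(\hat p(\cdot\mid z),\,p(\cdot\mid z)\big)\big\|.
$$

**Stage II: The smoothed Monte Carlo loss.** Let $K$ be a kernel with distribution function $G$, and put $\mathbf I_h(v):=G(-v/h)$. For each of $n$ independent instruments $z_j\sim P_z$, draw $m\ge2$ independent points $(\hat x_{ij},\hat y_{ij})$ from $\hat p(\cdot\mid z_j)$. The empirical loss is
$$
\hat R_n(f):=\frac1n\sum_{j=1}^n\Big|\frac1m\sum_{i=1}^m\mathbf I_h\big(\hat y_{ij}-f(\hat x_{ij})\big)-\tau^\circ\Big|^2. \tag{2}
$$
Let $R(f)$ be its expectation given Stage I, and let $\hat{\mathbb E}$ denote expectation under $\hat p(w\mid z)P_z(dz)$. Define $\kappa:=\int G(1-G)$, $\tilde K:=G(1-G)/\kappa$, $\tilde K_h:=h^{-1}\tilde K(\cdot/h)$, and
$$
\hat{\mathcal T}_hf(z):=\hat{\mathbb E}\big[\mathbf I_h(y-f(x))\mid z\big],\qquad
\hat D_h(f):=\hat{\mathbb E}\,\tilde K_h(y-f(x)).
$$

**Lemma 2.1 (Exact decomposition).** *Up to an additive constant, $\frac m{m-1}R(f)$ equals*
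$$
Q(f):=\|\hat{\mathcal T}_hf-\tau_m\|^2-\lambda\hat D_h(f),\qquad
\tau_m:=\frac{m\tau^\circ-1/2}{m-1},\qquad \lambda:=\frac{\kappa h}{m-1}. \tag{3}
$$

*Proof.* Write $I=\mathbf I_h(y-f(x))$ and $a=\hat{\mathcal T}_hf(z)$. Given $z$, a summand of (2) has mean
$$
(a-\tau^\circ)^2+\frac{a-a^2}m-\frac1m\hat{\mathbb E}[I(1-I)\mid z].
$$
The first two terms equal $\frac{m-1}m(a-\tau_m)^2$ plus a constant. For symmetric $K$, we have $I(1-I)=\kappa h\tilde K_h(y-f(x))$. ∎

Feng et al. use $\tau^\circ=\tau$, for which $\tau_m-\tau=(\tau-\frac12)/(m-1)$. The *corrected target*
$$
\tau^\circ=\tau+(1/2-\tau)/m
$$
gives $\tau_m=\tau$ and leaves the reward $\lambda\hat D_h$ unchanged.

## 3 Theory

Our objective is to control $\Delta(f)$ for functions that nearly minimize $Q$. Assumptions 3.1 and 3.2 hold throughout.

**Assumption 3.1.** $K$ is a bounded symmetric probability density supported on $[-1,1]$.

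**Assumption 3.2.** The density $p(x,y\mid z)$ is positive and Lipschitz in $y$, with
$$
\sup_z\int\|\partial_yp(x,\cdot\mid z)\|_\infty\,dx<\infty,\qquad \iint|\partial_yp(x,y)|\,dx\,dy<\infty .
$$
We put $k=2$ if also $\int\|\partial_y^2p(x,\cdot)\|_\infty dx<\infty$, and $k=1$ otherwise.

**Assumption 3.3.** We have $y=q(x,U)$, where $U$ is uniform on $(0,1)$ and independent of $z$. Each $q(x,\cdot)$ is an increasing $C^1$ diffeomorphism onto $\mathbb R$. We write $q_u:=q(\cdot,u)$ and take $f_0=q_\tau$.

**Remark 3.1.** Feng et al. assume that $p(w\mid z)$ is $(1+|w|^2)^{-\alpha/2}$ times a factor that is bounded above and below and at least Lipschitz, with $\alpha>d+3$. We call this the *polynomial envelope*. It implies Assumption 3.2. Assumption 3.3 is the usual structural quantile model, in which the instrument is valid at every level.

Consider a sequence of first stages and tuning parameters. We call it *admissible* if
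$$
h\to0,\qquad \varepsilon/h\to0,\qquad \big(\varepsilon^2+h^4+|\tau_m-\tau|^2\big)/\lambda\to0. \tag{4}
$$
With the corrected target and fixed $m\ge2$, this only requires $\varepsilon\ll h\ll1$. With the original target and an exact first stage, it holds when $h\to0$ and $h^{-1}\ll m\ll h^{-3}$. A sequence $\hat f$ is *near-minimizing* if
$$
Q(\hat f)\le\inf_fQ(f)+o(\lambda),
$$
where the infimum is over all measurable $f:\mathbb R^d\to\mathbb R$.

Such sequences may oscillate, so we describe their limits in the set
$$
\mathcal C:=\{\phi:\mathbb R^{d+1}\to[0,1]\ \text{measurable and nonincreasing in }y\}.
$$
Let $\theta:=\partial_y\log p(x,y)$, which is $P$-integrable. For $\phi\in\mathcal C$, define
$$
D(\phi):=\mathbb E[\theta\phi],\qquad \Delta(\phi):=\mathbb E|\phi-\phi_0|.
$$
Then $D(f):=D(\phi_f)=\int p(x,f(x))\,dx$ is the density of the residual $y-f(x)$ at zero. Finally, let
$$
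\mathcal S:=\{\phi\in\mathcal C:\mathbb E[\phi\mid z]=\tau\},\qquad
D^*:=\max_{\mathcal S}D,\qquad \mathcal S^*:=\operatorname*{argmax}_{\mathcal S}D .
$$

**Theorem 3.1 (Selection).** *Along an admissible sequence, the weak\* limit points of $\phi_{\hat f}$, over all near-minimizing sequences $\hat f$, form exactly the set $\mathcal S^*$. Every such sequence satisfies $\mathcal L(\hat f)=o(\lambda)$. Moreover:*

1. *All such sequences satisfy $\Delta(\hat f)\to0$ if and only if $\mathcal S^*=\{\phi_0\}$.*
2. *If $\phi_0\notin\mathcal S^*$, all of them satisfy $\liminf\Delta(\hat f)\ge\Delta_*:=\min_{\mathcal S^*}\Delta>0$.*

We say that the criterion *selects* $f_0$ if $\mathcal S^*=\{\phi_0\}$, and *rejects* $f_0$ if $\phi_0\notin\mathcal S^*$.

Under Assumption 3.3, put
$$
J(u):=D(q_u)=\mathbb E[\theta\,\mathbf I(U\le u)],\qquad J(0)=J(1)=0,
$$
and let $\bar J$ be its least concave majorant on $[0,1]$. We call the instrument *rank-complete* if every bounded $g(w)$ with $\mathbb E[g\mid z]=0$ is a function of $U$.

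**Theorem 3.2 (Concavity and tails).** *Suppose Assumption 3.3 holds.*

1. *If $J(\tau)<\bar J(\tau)$, the criterion rejects $f_0$.*
2. *Under the polynomial envelope, with every $q_u$ continuous, this happens for all $\tau$ sufficiently close to $0$ or $1$.*
3. *If the instrument is rank-complete, $\mathcal S^*$ consists of the functions $\pi([U,1])$, where $\pi$ is a probability measure on $[0,1]$ with mean $\tau$ and $\int J\,d\pi=\bar J(\tau)$. The criterion selects $f_0$ if and only if $J(\tau)$ lies strictly above every chord of $J$ with endpoints $0\le u_1<\tau<u_2\le1$.*
4. *If the instrument is rank-complete and $q(x,u)=f_0(x)+F_\epsilon^{-1}(u)$, the criterion selects the structural quantile function at every level if and only if the density $p_\epsilon$ is strictly log-concave.*

Triangular models need not be rank-complete, and we treat them separately. Consider
$$
y=f_0(x)+\epsilon,\qquad x=\mu(z)+b(\epsilon)+v, \tag{5}
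$$
where $z,\epsilon,v$ are independent, $f_0$ is measurable, and:

- $v$ is a nondegenerate Gaussian vector;
- $\mu(z)$ has a positive $C^1$ density $p_\mu$ with finite Fisher information;
- $b$ is $C^2$ with bounded first and second derivatives;
- $p_\epsilon=e^{\ell}$ is $C^2$ with integrable first and second derivatives, and $F_\epsilon(0)=\tau$.

Let $p_s$ be the density of $s:=\mu(z)+v$. For $t\in[-\infty,\infty]$, define
$$
\begin{aligned}
\vartheta(x,e)&:=\ell'(e)-\ell'(0)-\{b'(e)-b'(0)\}^\top\nabla\log p_s(x-b(e)),\\
H(x,t)&:=\int_0^t\vartheta(x,e)\,p_\epsilon(e)\,p_s(x-b(e))\,de .
\end{aligned}
$$

**Theorem 3.3 (Triangular designs).** *Design (5) satisfies Assumptions 3.2 and 3.3. The criterion selects $f_0$ if $H(x,t)<0$ for all $x$ and all $t\ne0$. It rejects $f_0$ if $H(x,t)>0$ for some $(x,t)$.*

The next result is quantitative. For $r\in L^2(P_z)$ and $c>0$, let
$$
A(r,c):=\mathbb E\Big[\Big\{\big(\theta-\mathbb E[r(z)\mid w]\big)\operatorname{sgn}(U-\tau)+c|U-\tau|\Big\}_+\Big].
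$$

**Theorem 3.4 (Structural error).** *Suppose Assumption 3.3 holds and the corrected target is used. For all $r\in L^2(P_z)$, $c>0$, $m\ge2$, $h>0$, and all measurable $f$ and $f^*$,*
$$
\begin{aligned}
\frac c4\Delta(f)^2\le{}&A(r,c)+\frac\lambda2\|r\|^2+C\Big(h^k+\frac\varepsilon h+\frac{\varepsilon^2+h^4}\lambda\Big)\\
&+\frac{Q(f)-Q(f^*)+2\mathcal L(f^*)}\lambda+D(f_0)-D(f^*).
\end{aligned} \tag{6}
$$
*Suppose further that $A(r,c)=0$ for some $(r,c)$. Then every $f$ with $Q(f)\le Q(f_0)$ satisfies*

- *$\Delta(f)\lesssim\varepsilon^{1/4}$ if $m=2$ and $h=\varepsilon^{1/2}$;*
- *$\Delta(f)\lesssim\varepsilon^{1/3}$ if $k=2$, $h=\varepsilon^{1/3}$ and $m\asymp1/h$.*

Section 4.1 verifies $A(r,c)=0$ in the Gaussian triangular model. We next show that the two restrictions involving $\varepsilon$ in (4) are sharp in order.

**Theorem 3.5 (Too many draws or too little smoothing).** *Suppose Assumption 3.3 holds, $P_z$ has no atoms, $h\to0$ and $\tau_m\to\tau$. Let $\bar\varepsilon\in(0,1)$ be a sequence such that either*

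1. *$\bar\varepsilon^2/\lambda\to\infty$, or*
2. *$\bar\varepsilon/h\to\infty$ and $h^4/\lambda\to0$.*

*Then there are first stages, within total variation $\bar\varepsilon$ of $p(\cdot\mid z)$ for every $z$, for which every near-minimizing sequence has $\liminf\Delta(\hat f)>0$.*

Finally, we return to the empirical loss and allow Stage I to be random. Let $\hat f_n$ minimize (2) over a class $\mathcal F_n$. Put $V_n:=\log\{2\mathcal N(n^{-2},\mathcal F_n,\|\cdot\|_\infty)\}$, where $\mathcal N$ is the covering number.

**Corollary 3.1 (Empirical risk minimization).** *Fix $m\ge2$ and use the corrected target. Suppose that $\mathbb E\varepsilon\to0$, that $V_n=o(n)$, and that every measurable function is a limit in $P_x$-probability of some sequence $f_n\in\mathcal F_n$.*

1. *Let $h\to0$ slowly enough. If the criterion selects $f_0$, then $\Delta(\hat f_n)\to0$ in probability. If it rejects $f_0$, then $\mathbb P\{\Delta(\hat f_n)\ge\Delta_*/2\}\to1$.*
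2. *Suppose Assumption 3.3 holds, $\mathbb E\theta^2<\infty$, and $A(r,c)=0$ for some $(r,c)$. With $\omega_n:=\mathbb E\varepsilon+\inf_{\mathcal F_n}\Delta+\sqrt{V_n/n}$ and $h=\omega_n^{1/2}$,*
$$
\mathbb E\,\Delta(\hat f_n)^2\lesssim\omega_n^{1/2}.
$$

ReLU classes with clipped inputs and suitably growing size satisfy both conditions on $\mathcal F_n$.

**Remark 3.2 (Tuning).** For a first-stage accuracy $\bar\varepsilon$ matched to their rate, Feng et al. prescribe $h\lesssim\bar\varepsilon$ and $m\gtrsim\bar\varepsilon^{-2}$. Then $\lambda\lesssim\bar\varepsilon^3$, which is the first case of Theorem 3.5. This does not conflict with their bound on $\mathcal L$. It shows that recovering $f_0$ over an unrestricted class, from a total variation guarantee alone, needs a much larger ratio $h/m$.

### 3.1 Two preliminary lemmas

**Lemma 3.1 (Uniform comparison).** *Let $\delta:=\varepsilon+Ch^2+|\tau_m-\tau|$ and $\delta':=C(h^k+\varepsilon/h)$. For every measurable $f$,*
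$$
\tfrac12\mathcal L(f)-\delta^2-\lambda\delta'\ \le\ Q(f)+\lambda D(f)\ \le\ 2\mathcal L(f)+2\delta^2+\lambda\delta'. \tag{7}
$$

*Proof.* Let $\mathcal T_h$ and $D_h$ denote $\hat{\mathcal T}_h$ and $\hat D_h$ computed under $p$. Since $0\le\mathbf I_h\le1$ and $0\le\tilde K_h\le1/(4\kappa h)$,
$$
\|\hat{\mathcal T}_hf-\mathcal T_hf\|\le\varepsilon,\qquad |\hat D_h(f)-D_h(f)|\le\varepsilon/(4\kappa h).
$$
Also,
$$
\mathcal T_hf(z)=\iint K(v)\int_{-\infty}^{f(x)+hv}p(x,y\mid z)\,dy\,dv\,dx,\qquad
D_h(f)=\iint\tilde K(v)\,p(x,f(x)+hv)\,dv\,dx .
$$
Both kernels are symmetric densities on $[-1,1]$. Taylor's formula and Assumption 3.2 give $|\mathcal T_hf-\mathcal Tf|\le Ch^2$ and $|D_h(f)-D(f)|\le Ch^k$. Hence $\|\hat{\mathcal T}_hf-\tau_m\|$ is within $\delta$ of $\mathcal L(f)^{1/2}$, and $\hat D_h(f)$ is within $\delta'$ of $D(f)$. Now use $(a+b)^2\le2a^2+2b^2$. ∎

**Lemma 3.2 (Relaxation).** *The set $\mathcal C$ is weak\* sequentially compact, and each $\phi\in\mathcal C$ is a weak\* limit of indicators $\phi_{f_j}$. The maps $D$, $\Delta$ and $\phi\mapsto\mathbb E[\phi\mid z]\in L^2(P_z)$ are continuous on $\mathcal C$. For fixed $\hat p$ and $h$, the maps $\hat{\mathcal T}_h$ and $\hat D_h$ have continuous linear extensions to $\mathcal C$. In particular, $\inf_fQ=\min_{\mathcal C}Q$.*

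*Proof.* The constraints $0\le\phi\le1$ and $\partial_y\phi\le0$, the latter in the distributional sense, are weak\* closed. Compactness follows from the Banach–Alaoglu theorem and the separability of $L^1$.

Given $\phi$, let $\{a\}$ denote the fractional part of $a$. Let $f_j(x)$ be $\sup\{y:\phi(x,y)>\{jx_1\}\}$, clipped to $[-j,j]$. Then $\phi_{f_j}=\mathbf I(\{jx_1\}<\phi)$ almost everywhere on $|y|<j$. If $\phi$ takes finitely many values, this indicator converges weak\* to $\phi$ by the Riemann–Lebesgue lemma for periodic functions. The general case follows by bracketing $\phi$ uniformly between such functions.

Both $D(\phi)$ and $\Delta(\phi)=\mathbb E[(\phi-\phi_0)(1-2\phi_0)]$ are, up to constants, integrals of $\phi$ against $L^1$ functions. So is $\mathbb E[\phi\mid z]$ for each $z$, and bounded convergence gives continuity in $L^2(P_z)$. The same reasoning applies to the extensions
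$$
\hat{\mathcal T}_h\phi(z)=\int\phi\,\{K_h*\hat p(\cdot\mid z)\},\qquad
\hat D_h(\phi)=\int\phi\,\{\tilde K_h'*\hat p\}.
$$
Here $K_h=h^{-1}K(\cdot/h)$, convolution is in $y$, and the last $\hat p$ is the marginal density of $w$ under $\hat{\mathbb E}$. The derivative $\tilde K_h'$ is integrable because $\tilde K$ is Lipschitz and compactly supported. ∎

**Remark 3.3 (Both approximations are needed).** Exact integration, an unbiased two-sample loss, and an unsmoothed indicator all remove the reward in (3). With effective level $\tau$, the constant $\phi\equiv\tau$ then minimizes the criterion for every first stage. Its approximating functions form a minimizing sequence that ignores the data and has $\Delta\to2\tau(1-\tau)$.

### 3.2 Proofs of the main results

**Proof of Theorem 3.1.** By Lemma 3.2, $\mathcal S^*$ is nonempty and compact. Fix $\phi\in\mathcal S^*$ and choose $\phi_{f_j}\to\phi$. Then $\mathcal L(f_j)\to0$ and $D(f_j)\to D^*$. The upper bound in (7), with (4), gives $\inf Q/\lambda\le-D^*+o(1)$. For a near-minimizing sequence, the lower bound in (7) then gives
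$$
\frac{\mathcal L(\hat f)}{2\lambda}\le D(\hat f)-D^*+o(1). \tag{8}
$$
Since $D$ is bounded and $\lambda\to0$, we have $\mathcal L(\hat f)\to0$. Every limit point therefore lies in $\mathcal S$, and by (8) it lies in $\mathcal S^*$. Compactness gives $D(\hat f)\to D^*$. Thus (8) yields $\mathcal L(\hat f)=o(\lambda)$, and (7) yields
$$
\inf Q/\lambda\to-D^*. \tag{9}
$$

Conversely, let $j\to\infty$ fast enough that $\mathcal L(f_j)=o(\lambda)$. By (7) and (9), these functions are near-minimizing, and their indicators converge to $\phi$. The two numbered claims follow because $\Delta$ is continuous and vanishes only at $\phi_0$. ∎

**Proof of Theorem 3.2.**

*Part 1.* For a probability measure $\pi$ on $[0,1]$, the function $\phi_\pi:=\pi([U,1])=\int\mathbf I(U\le u)\,\pi(du)$ belongs to $\mathcal C$. It satisfies
$$
\mathbb E[\phi_\pi\mid z]=\int u\,\pi(du),\qquad D(\phi_\pi)=\int J\,d\pi. \tag{10}
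$$
Maximizing over $\pi$ with mean $\tau$ gives $D^*\ge\bar J(\tau)$. Since $D(\phi_0)=J(\tau)$, the claim follows.

*Part 2.* Put $\varrho(x,t):=(1+|x|^2+t^2)^{1/2}$. For $y\in[t-\varrho(x,t),t]$ we have $\varrho(x,y)\le2\varrho(x,t)$. The envelope therefore gives
$$
\int_{-\infty}^tp(x,y)\,dy\gtrsim\varrho(x,t)\,p(x,t).
$$
Take $t=q_u(x)$ and integrate over $x$ to obtain
$$
J(u)\lesssim u\Big/\inf_x\varrho(x,q_u(x)).
$$
As $u\downarrow0$, the continuous functions $q_u$ decrease to $-\infty$, locally uniformly by Dini's theorem. Since also $\varrho(x,t)\ge|x|$, the infimum diverges and $J(u)=o(u)$. But $\bar J(u)\ge2uJ(1/2)$ for $u\le1/2$, and $J(1/2)>0$. The argument near $1$ is symmetric.

*Part 3.* By rank-completeness, every $\phi\in\mathcal S$ is a function of $U$. The law of $(x,U)$ has a positive density and $\phi$ is nonincreasing in $y$, so this function is almost everywhere nonincreasing. Hence $\phi=\phi_\pi$ for some $\pi$, with atoms at $0$ and $1$ allowed. Now (10) identifies $\mathcal S^*$.

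Every law with mean $\tau$ is a mixture of laws with mean $\tau$ supported on at most two points. So the point mass at $\tau$ is the unique maximizer exactly when all the strict chord inequalities hold.

*Part 4.* The chord inequalities hold at every level if and only if $J$ is strictly concave. In the additive model, $J=p_\epsilon\circ F_\epsilon^{-1}$ is the density-quantile function of Parzen (1979). Thus $J'=(\log p_\epsilon)'\circ F_\epsilon^{-1}$ almost everywhere, so $J$ is strictly concave if and only if $\log p_\epsilon$ is. ∎

**Proof of Theorem 3.3.** We use the coordinates $(x,e)$, where $e=y-f_0(x)$. The conditional density is $p_\epsilon(e)p_v(x-\mu(z)-b(e))$. Its first two $e$-derivatives have $L^1$ norms bounded uniformly in $z$. Since $\sup_e|\partial_ep|\le\int|\partial_e^2p|\,de$, Assumption 3.2 holds. Assumption 3.3 holds with $U=F_\epsilon(\epsilon)$.

*(1) The score identity.* The pair $(s,\epsilon)$ generates the same $\sigma$-field as $w$, and $\epsilon$ is independent of $(\mu,s)$. From $\nabla p_s=(\nabla p_\mu)*p_v$ we get
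$$
\mathbb E[\nabla\log p_\mu(\mu)\mid w]=\nabla\log p_s(s).
$$
Also $\theta=\ell'(\epsilon)-b'(\epsilon)^\top\nabla\log p_s(s)$. Therefore
$$
\theta=\vartheta(x,\epsilon)+\mathbb E[r(z)\mid w],\qquad
r(z):=\ell'(0)-b'(0)^\top\nabla\log p_\mu(\mu(z))\in L^2(P_z). \tag{11}
$$
Let $\phi\in\mathcal S$, and write $\phi(x,e)=\nu_x([e,\infty])$ with $\nu_x$ a probability measure on $[-\infty,\infty]$. Since $\mathbb E[\phi-\phi_0\mid z]=0$, (11) and Fubini's theorem give
$$
D(\phi)-D(\phi_0)=\mathbb E[\vartheta\,(\phi-\phi_0)]=\iint H(x,t)\,\nu_x(dt)\,dx. \tag{12}
$$
If $H<0$ for $t\ne0$, this is negative unless $\phi=\phi_0$. This proves the first claim.

*(2) An exact solution with a larger reward.* Suppose $H(x_0,t)>0$. By continuity, $t$ can be taken finite. After reflecting $y$ and exchanging $\tau$ with $1-\tau$ if necessary, we may assume $t>0$. Choose a nonzero smooth $\chi:\mathbb R^d\to[0,1]$ with compact support in the open set $\{H(\cdot,t)>0\}$.

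For small $\eta>0$, define $\xi(s)$ by
$$
F_\epsilon(\xi)+\eta\int_\xi^t\chi(s+b(e))\,p_\epsilon(e)\,de=\tau. \tag{13}
$$
The left side has $\xi$-derivative $p_\epsilon(\xi)\{1-\eta\chi(s+b(\xi))\}>0$. It is at least $\tau$ at $\xi=0$ and at most $\tau$ at $\xi=F_\epsilon^{-1}(\tau-\eta)$. So the root is unique and lies in $[-C\eta,0]$. It vanishes outside a fixed compact set of values of $s$. The implicit function theorem gives $\|\nabla\xi\|_\infty\le C\eta$. Set
$$
\phi(x,e):=\mathbf I\big(e\le\xi(x-b(e))\big)+\eta\chi(x)\,\mathbf I\big(\xi(x-b(e))<e\le t\big).
$$
Because $b'$ is bounded, $e\mapsto e-\xi(x-b(e))$ is strictly increasing for small $\eta$. As $e$ increases, $\phi(x,e)$ therefore takes the values $1$, $\eta\chi(x)$ and $0$ in that order, so $\phi\in\mathcal C$. By (13), $\mathbb E[\phi\mid z,v]=\tau$, so $\phi\in\mathcal S$.

We have
$$
\phi-\phi_0=\eta\chi(x)\,\mathbf I(0<\epsilon\le t)-\{1-\eta\chi(x)\}\,\mathbf I(\xi(s)<\epsilon\le0).
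$$
The last event has probability $O(\eta)$. On it, $\vartheta=o(1)$ uniformly, because $s$ stays in a compact set, $\vartheta$ is continuous, and $\vartheta(\cdot,0)=0$. By (12),
$$
D(\phi)-D(\phi_0)=\eta\int\chi(x)H(x,t)\,dx+o(\eta),
$$
which is positive for small $\eta$. ∎

**Proof of Theorem 3.4.** Put $g:=\phi_f-\phi_0$, so that $g=|g|\operatorname{sgn}(U-\tau)$ almost surely. Subject to $|g|\le1$ and $\mathbb E|g|=\Delta(f)$, the quantity $\mathbb E[|U-\tau||g|]$ is at least $2\int_0^{\Delta(f)/2}u\,du=\Delta(f)^2/4$. Consequently,
$$
\begin{aligned}
D(f)-D(f_0)&=\mathbb E\big[(\theta-\mathbb E[r\mid w])\,g\big]+\mathbb E\big[r\,(\mathcal Tf-\tau)\big]\\
&\le A(r,c)-\frac c4\Delta(f)^2+\frac\lambda2\|r\|^2+\frac{\mathcal L(f)}{2\lambda}.
\end{aligned}
$$
Apply the lower bound in (7) to $f$ and the upper bound to $f^*$. This gives
$$
\frac{\mathcal L(f)}{2\lambda}-D(f)\le\frac{Q(f)-Q(f^*)+2\mathcal L(f^*)+3\delta^2}\lambda+2\delta'-D(f^*).
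$$
Adding the two inequalities proves (6). The rates follow by taking $f^*=f_0$ and using $\lambda\asymp h/m$. ∎

**Proof of Theorem 3.5.** We use the bound $D_h(f)\le\int\sup_yp(x,y)\,dx\le C$.

*Case 1.* Since $P_z$ has no atoms, it carries an infinite sequence of independent symmetric signs $\zeta_j(z)$. For almost every $w$, $\int\zeta_j(z)p(w\mid z)P_z(dz)\to0$, and this integral is bounded in modulus by $p(w)$. So one of these signs, say $\zeta$, satisfies $\mathbb E|\mathbb E[\zeta\mid w]|\le\bar\varepsilon/4$.

Let $\Gamma_{+1}$ and $\Gamma_{-1}$ be the laws of $w$ given $U\le\tau$ and given $U>\tau$. Take the first stage
$$
\hat P(\cdot\mid z)=(1-\bar\varepsilon)P(\cdot\mid z)+\bar\varepsilon\,\Gamma_{\zeta(z)}.
$$
Its $w$-marginal has density at most $Cp(w)$, so $\hat D_h\le C$. The constant $\phi\equiv\tau_m$ and Lemma 3.2 give $\inf Q\le0$.

Suppose $\Delta(\hat f)\to0$ along a subsequence, and put $\psi:=\mathbf I_h(y-\hat f(x))$. Then $\mathbb E|\psi-\phi_0|\le\Delta(\hat f)+Ch\to0$, so $\int\psi\,d\Gamma_{+1}-\int\psi\,d\Gamma_{-1}\to1$. Hence
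$$
\|\hat{\mathcal T}_h\hat f-\tau_m\|\ge\mathbb E\big[\zeta\,(\hat{\mathcal T}_h\hat f-\tau_m)\big]\ge\frac{\bar\varepsilon}2\{1-o(1)\}-\frac{\bar\varepsilon}4 .
$$
Eventually $Q(\hat f)\ge\bar\varepsilon^2/25-C\lambda$, so $Q(\hat f)/\lambda\to\infty$. This contradicts near-minimality.

*Case 2.* Fix $u\in(0,1)$ with $u\ne\tau$. Let $\Gamma$ be the law of $(x,q_u(x)+hV)$, where $x\sim P_x$ and $V$ is independent and uniform on $[-1,1]$. Take $\hat P(\cdot\mid z)=(1-\bar\varepsilon)P(\cdot\mid z)+\bar\varepsilon\Gamma$.

Put $a:=\min(\tau,1-\tau)/2$ and
$$
\phi:=a\phi_{q_u}+\tau_m-a\{(1-\bar\varepsilon)u+\bar\varepsilon/2\}.
$$
Eventually $\phi\in\mathcal C$. It satisfies $\hat{\mathcal T}_h\phi=\tau_m+O(h^2)$ and $\hat D_h(\phi)\ge a\bar\varepsilon/(2h)$. By Lemma 3.2,
$$
\inf Q/\lambda\le o(1)-a\bar\varepsilon/(2h).
$$
On the other hand, every $f$ satisfies
$$
Q(f)/\lambda\ge-C-\frac{\bar\varepsilon}{2h}\,\mathbb P\big(|f(x)-q_u(x)|\le2h\big).
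$$
Along a subsequence with $\Delta(\hat f)\to0$, the last probability tends to zero, because $q_u(x)\ne f_0(x)$ for every $x$. Since $\bar\varepsilon/h\to\infty$, this again contradicts near-minimality. ∎

**Proof of Corollary 3.1.** Given Stage I, the summands of (2) are independent, lie in $[0,1]$, and are $C/h$-Lipschitz in $\|f\|_\infty$. For $h\ge1/n$, Hoeffding's inequality on an $n^{-2}$-net gives
$$
\mathbb E\Big[Q(\hat f_n)-\inf_{\mathcal F_n}Q\Big]\lesssim\sqrt{V_n/n}. \tag{14}
$$

For part 1, Lemma 3.2 and a diagonal argument give deterministic $f_n^*\in\mathcal F_n$ with $\mathcal L(f_n^*)\to0$ and $D(f_n^*)\to D^*$. Take any $h\to0$ with
$$
h\gg\mathbb E\varepsilon+\mathcal L(f_n^*)+\sqrt{V_n/n}.
$$
Since $\lambda\asymp h$, (4) holds in probability. By (7), (9) and (14), $\hat f_n$ is near-minimizing in probability. Apply Theorem 3.1 along subsequences on which these convergences are almost sure.

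For part 2, choose $f^*\in\mathcal F_n$ with $\Delta(f^*)\le\omega_n$. Jensen's inequality gives $\mathcal L(f^*)\le\omega_n$, and the Cauchy–Schwarz inequality gives $|D(f^*)-D(f_0)|\lesssim\omega_n^{1/2}$. Then (6) and (14) yield $\mathbb E\Delta(\hat f_n)^2\lesssim h+\omega_n/h+\omega_n^{1/2}$. ∎

## 4 Examples

### 4.1 Triangular designs

**Gaussian and logistic errors.** Let $b$ be affine with slope $\rho$ in (5). This includes jointly Gaussian first-stage and outcome errors. Then $\vartheta=\ell'(e)-\ell'(0)$. With $r$ from (11), $A(r,c)=0$ holds with $c=\sqrt{2\pi}/\sigma$ for Gaussian errors of variance $\sigma^2$, and with $c=2$ for unit-scale logistic errors. In both cases $k=2$.

Both rates in Theorem 3.4 therefore hold at every level, for every measurable $f_0$, with constants independent of $f_0$. The derivative of $\mathcal T$ at $f_0$ is a Gaussian convolution, so the linearized problem is severely ill-posed.

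Logarithmic minimax lower bounds concern larger models and are not contradicted. Control-function methods also obtain polynomial rates for smooth $f_0$, by using the triangular structure explicitly (Newey et al., 1999). Criterion (2) is given no such information.

**Student errors.** Keep $b$ affine with $\rho\ne0$, and let $s$ be Gaussian with covariance $\Sigma$. As a function of $e$, the factor $p_s(x-b(e))$ is proportional to a fixed positive function times $\exp(e\rho^\top\Sigma^{-1}x)$. As $t\rho^\top\Sigma^{-1}x\to\infty$, the weight in $H(x,t)$ concentrates at $e=t$. So the criterion rejects $f_0$ whenever $t\{\ell'(t)-\ell'(0)\}>0$ for some $t$.

For a Student density, $\ell'$ tends to zero at both ends, so such a $t$ exists unless $\ell'(0)=0$. When $\ell'(0)=0$, we have $e\,\ell'(e)<0$ for $e\ne0$, and hence $H(x,t)<0$ for $t\ne0$. Thus, for any number of degrees of freedom, the criterion selects $f_0$ at the median and rejects it at every other level. The limiting error is positive but need not be large.

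**Nonlinear confounding.** Suppose that $\nabla\log p_\mu$ is bounded and
$$
\sup\ell''+\|b''\|_\infty\|\nabla\log p_\mu\|_\infty<0 .
$$
Then $\vartheta\operatorname{sgn}(e)\le-c'|e|$ for some $c'>0$, so $A(r,c)=0$ for some $c>0$.

If instead $s$ is Gaussian and $b''(0)\ne0$, then $\partial_e\vartheta(x,0)>0$ for some $x$, and the criterion rejects $f_0$. Log-concavity alone is therefore insufficient without a condition on the design. In such cases (6) still bounds the limiting error by $2\{A(r,c)/c\}^{1/2}$.

### 4.2 A rank-complete design

Let $x=z_1+Uz_2+v$, where $(z_1,z_2)$ is uniform on a box in $\mathbb R^{2d}$, $v$ is standard Gaussian, and $z,U,v$ are independent. We first check rank-completeness.

Let $g(x,u)$ be bounded with $\mathbb E[g\mid z]=0$, and let $\tilde g$ be its Gaussian convolution in $x$. The analytic function $\int_0^1\tilde g(z_1+uz_2,u)\,du$ vanishes on the box, hence everywhere. Differentiate $j$ times in $z_2$ at zero. This shows that the bounded function $\int_0^1u^j\tilde g(\cdot,u)\,du$ is a polynomial on every line, so it is constant. Gaussian convolution is injective on bounded functions, and moments determine a bounded function on $[0,1]$. So $g$ depends only on $u$.

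Now take additive $t_\nu$ errors, for which Assumption 3.2 holds by direct differentiation. The function $J$ is symmetric, strictly convex near both endpoints, and strictly concave in between, with $J'(0)=0$. Its majorant is linear on $[0,\tau_\nu]$ and $[1-\tau_\nu,1]$, where $\tau_\nu$ maximizes $J(u)/u$. Solving $uJ'(u)=J(u)$ gives $\tau_1\approx0.371$ and $\tau_3\approx0.168$.

By Theorem 3.2, the criterion selects $f_0$ exactly when $\tau_\nu\le\tau\le1-\tau_\nu$. For $\tau<\tau_\nu$, every near-minimizing sequence satisfies
$$
\phi_{\hat f}\to\frac\tau{\tau_\nu}\,\mathbf I(U\le\tau_\nu)\ \text{ weak}^*,\qquad
\Delta(\hat f)\to2\tau\Big(1-\frac\tau{\tau_\nu}\Big).
$$
The fitted function follows the $\tau_\nu$-quantile curve on a finely scattered fraction $\tau/\tau_\nu$ of the covariate space and diverges to $-\infty$ on the rest. Its moment risk nevertheless tends to zero.

## 5 Conclusion

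Squaring a finite average of smoothed indicators adds a modal-regression reward to the IVQR moment risk. Over rich function classes, this reward determines the limit of the estimator. It can recover the structural function from two draws per instrument, and with heavy tails it can select an oscillating function instead. The moment risk does not distinguish these outcomes.

The selection results apply when $h/m$ dominates the approximation and optimization errors. They do not describe small or early-stopped networks, which have their own regularization. We do not claim that the exponents in Theorem 3.4 are optimal. Determining the optimal exponents, and choosing a location-dependent bandwidth that restores concavity under heavy tails, are natural next questions.
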